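# On Global Tracking by the Adaptive NIC Algorithm With a Fixed Leakage Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hua and Chen proved that the "novel information criterion" (NIC) algorithm yields an orthonormal basis if the covariance matrix is constant and the iterates reach the principal subspace. We remove both hypotheses. The covariance is updated exactly with each sample, from a positive definite initial value. The leakage factor is any fixed number between zero and one, and the initial weight matrix has full rank but is otherwise arbitrary. For every data sequence, the accumulated orthonormality error is at most logarithmic in the data energy, plus a term for forgetting. For any deterministic signal in white Gaussian noise, the algorithm also follows the rank-$p$ principal subspace of the current sample covariance. With an orthonormal start, no forgetting, and fixed accuracy and leakage, it fails with high probability at no more than $p$ times a polylogarithmic number of instants. No stationarity or eigenvalue gap is assumed. The dimension, condition number and noise level enter only through logarithms, and the dependence on $p$ is optimal up to such factors.**

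## I. Introduction

A subspace tracker must maintain a basis of the dominant eigenspace of a covariance matrix that changes with each sample. The NIC algorithm of Miao and Hua [1] does so by mixing the old weight matrix with the power-type update of the PAST method [2], [3]. Its convergence was established for a vanishing leakage factor in [1] and [4]. Hua and Chen [5] conjectured that any fixed leakage factor in $(0,1)$ gives an orthonormal basis of the principal subspace, given an eigenvalue gap and a nonsingular initial projection. Their main result, Lemma 2 of [5], gives orthonormality *provided that* the iterates approach that subspace. They also describe the adaptive algorithm, but their analysis requires a constant covariance.

Later work still restricts the data or the initialization. For a constant matrix, a change of variables turns NIC into scaled gradient descent [6]. With a sketched start and leakage factor $\alpha$, Li *et al.* [7] bound the limiting orthonormality error by $O(\alpha p)$. For other trackers, Allen-Zhu and Li [8] give gap-free bounds for identically distributed samples. Bienstock *et al.* [9] allow bounded drift under a persistent gap, and Price and Xun [10] treat arbitrary streams with one strongly dominant eigenvalue. Adil and Saranurak [11] maintain one approximate eigenvector under decreasing updates by restarting the power method. We know of no earlier global guarantee for NIC with a changing covariance and a fixed leakage factor.

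This paper gives two such guarantees. The first extends Lemma 2 of [5] to every data sequence. The second shows that white noise of any positive level, with a signal that does not react to it, yields the principal subspace at all but a few instants.

Several ideas are borrowed. Log-determinant potentials are standard in online regression [12], and weak noise added to arbitrary data is the model of smoothed analysis [13]. Comparing nearby runs that linger at a saddle point is due to Jin *et al.* [14]. In our setting, the noise acts only through a rank-one change of the covariance, and the signal can cancel its first-order effect. We therefore compare three runs and prove that the second-order effect cannot be canceled.

## II. Adaptive NIC Algorithm and the Tracking Problem

Let $1\le p<n$, $0<\alpha<1$ and $0<\beta\le1$, and put $\gamma=\min(\alpha,1-\alpha)$. The adaptive NIC algorithm with leakage factor $\alpha$ and forgetting factor $\beta$ is

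$$
\begin{aligned}
W(k+1)&=(1-\alpha)W(k)+\alpha Z(k),\\
Z(k)&=C(k)W(k)\big(W(k)^HC(k)W(k)\big)^{-1},\\
C(k+1)&=\beta C(k)+y(k+1)y(k+1)^H .
\end{aligned}\tag{1}
$$

Throughout, $C(0)\in\mathbb C^{n\times n}$ is positive definite and $W(0)\in\mathbb C^{n\times p}$ has full column rank. Both are deterministic. The batch algorithm of [5] is the case $\beta=1$, $y(k)\equiv0$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Frobenius norm, and we put $\langle X,X'\rangle=\operatorname{Re}\operatorname{tr}(X^HX')$.

The departure from orthonormality is measured through the singular values $\sigma_i$ of $W$ by

$$
\Delta(W)=\sum_{i=1}^p\big(1-\min(\sigma_i^2,\sigma_i^{-2})\big),\qquad
\omega(W)=\sum_{i=1}^p|\log\sigma_i| .
$$

*Theorem 1:* For every data sequence, all $W(k)$ have full rank, and for all $K\ge1$,

$$
\sum_{k=0}^{K-1}\Delta(W(k))\le\frac1\gamma\Big(\omega(W(0))+\frac p2\,\Gamma_K\Big),\qquad
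\Gamma_K=\log\frac{\beta^{-K}\|C(K)\|}{\lambda_{\min}(C(0))}. \tag{2}
$$

For a constant covariance, $\Gamma_K$ is constant, so $W(k)^HW(k)\to I$. This gives Lemma 2 of [5] with no condition on the gap, the initial projection or the limiting subspace.

To describe the subspace, write the polar decomposition $W=QR$ with $R\succ0$, and complete $Q$ to a unitary matrix $U=[Q,\ Q_\perp]$. Block elimination gives

$$
U^HCU=L\begin{bmatrix}A&0\\0&B\end{bmatrix}L^H,\qquad L=\begin{bmatrix}I&0\\G&I\end{bmatrix},\tag{3}
$$

where $A=Q^HCQ$ and $G=Q_\perp^HCQA^{-1}$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C$, and let $\theta_1\ge\dots\ge\theta_p$ be those of $A$. One always has $\theta_i\le\lambda_i$. We call $W$ *$\varepsilon$-accurate* for $C$ if

$$
\|W^HW-I\|\le\varepsilon,\qquad \|G\|\le\varepsilon,\qquad \theta_i\ge(1-\varepsilon)\lambda_i\quad(1\le i\le p).
$$

This definition needs no gap, and it controls the subspace error when a gap is present. Indeed, let $U_2$ and $\Sigma_2$ hold the $n-p$ minor eigenvectors and eigenvalues. Then $U_2^HQ=\Sigma_2U_2^HQA^{-1}-U_2^HQ_\perp G$. Hence, whenever the denominator is positive, an $\varepsilon$-accurate $W$ satisfies

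$$
\|U_2^HQ\|\le\frac{\varepsilon}{1-\lambda_{p+1}/\lambda_p-\varepsilon}.\tag{4}
$$

Our data model is

$$
y(k)=s(k)+\mathbf n(k),\tag{5}
$$

where $s(k)$ is any deterministic sequence and the $\mathbf n(k)$ are independent $\mathcal{CN}(0,\sigma^2I)$ vectors with $\sigma>0$. A random signal independent of the noise is covered by conditioning on it.

*Theorem 2:* Assume (5). Let $K\ge1$ and $0<\varepsilon,\delta\le1/2$, and put

$$
P=\|C(0)\|+\sum_{k=1}^K\mathbb E|y(k)|^2,\qquad
\Lambda=\log\frac{KP}{\delta\min\{\sigma^2,\lambda_{\min}(C(0))\}} .
$$

With probability at least $1-\delta$, the number of $k\le K$ for which $W(k)$ is not $\varepsilon$-accurate for $C(k)$ is at most

$$
c\left(\frac{\Lambda}{\gamma\varepsilon}\right)^{24}\Big(\omega(W(0))+p\Lambda+pK\log\frac1\beta\Big),\tag{6}
$$

where $c$ is an absolute constant.

The signal may jump, and its eigenvalues may cross or coincide. For $\beta<1$, the bound is informative once the memory length $1/(1-\beta)$ exceeds $p$ by a factor polynomial in $\Lambda/(\gamma\varepsilon)$. For signals with a limiting covariance, we obtain the adaptive form of the conjecture in [5], with no condition on the initial projection.

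*Corollary:* Assume (5) and $\beta=1$. Suppose that $k^{-1}\sum_{i\le k}s(i)s(i)^H\to C_s$, where $\lambda_p(C_s)>\lambda_{p+1}(C_s)$. Then, almost surely, the distance from $W(k)$ to the set of orthonormal bases of the principal subspace of $C_s$ tends to zero.

Two examples, both with $\beta=1$ and $C(0)=I$, show the limits of Theorem 2.

1) *The noise is needed.* Let $W(0)$ consist of the first $p$ coordinate vectors, and let every $y(k)$ equal the last coordinate vector. Then $W(k)=W(0)$ for all $k$, and no instant $k\ge2$ is accurate.

2) *The factor $p$ is needed.* Let $s(k)\equiv0$, $K=p$, $n=p^3$ and $\sigma^2=4/n$, with $W(0)$ orthonormal. For fixed $\delta$, we have $\Lambda=O(\log p)$. With probability tending to one, all squared singular values of $[y(1),\dots,y(p)]$ exceed $3$, so $\lambda_k(C(k))\ge4$ for $1\le k\le p$. Since $W(k)$ is independent of $y(k)$, Markov's inequality gives $|Q(k)^Hy(k)|^2\le1/2$ for all these $k$, with probability at least $1-8/p$. At time $k$, the earlier samples contribute rank at most $k-1$ to $A$, so $\theta_k\le3/2$. All $p$ instants are then inaccurate.

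## III. Analysis of the Adaptive Recursion

The analysis rests on two lemmas. The first supplies a nondecreasing potential, which proves Theorem 1 and shows that the algorithm is nearly at rest most of the time. The second shows that it is very unlikely to rest at a wrong subspace.

In the notation of (3), define $f(C,W)=\log\det A$ and $\mu(C,W)=\|B\|$. We will use

$$
B^{-1}=Q_\perp^HC^{-1}Q_\perp,\qquad
\mu=\max_{|x|=1}\min_{x'}\,(x+Wx')^HC(x+Wx').\tag{7}
$$

In particular, $f$ and $\mu$ are nondecreasing in $C$.

*Lemma 1:* Let $W_+$ result from one NIC step with matrix $C\succ0$. Put $T=\alpha((1-\alpha)R^2+\alpha I)^{-1}$. Then $W_+$ has full rank. With a subscript $+$ denoting evaluation at $(C,W_+)$,

$$f_+-f\ge\log\det(I+GTG^H),\tag{8a}$$

$$f_++\log\mu_+\ge f+\log\mu,\tag{8b}$$

$$\omega(W_+)\le\omega(W)-\gamma\Delta(W)+\tfrac12(f_+-f).\tag{8c}$$

*Proof:* We have $Z=(Q+Q_\perp G)R^{-1}$, and hence

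$$
W_+=(Q+Q_\perp V)R_*,\qquad V=GT,\qquad R_*=(1-\alpha)R+\alpha R^{-1}\succ0 .
$$

Since $0\prec T\prec I$, we have $VV^H\preceq GTG^H$. By (3),

$$
(Q+Q_\perp V)^HC(Q+Q_\perp V)\succeq(I+G^HV)^HA(I+G^HV).
$$

Therefore $f_+-f\ge2\log\det(I+GTG^H)-\log\det(I+VV^H)$, which implies (8a).

An orthonormal basis of the new complement is $(Q_\perp-QV^H)(I+VV^H)^{-1/2}$. By (3) and (7),

$$
B_+^{-1}\succeq X^HB^{-1}X,\qquad X=(I+GTG^H)(I+VV^H)^{-1/2}.
$$

All singular values of $X$ are at least one, so no ordered eigenvalue of $B$ increases. Their product decreases by the factor $e^{f_+-f}$, because $\det A\det B=\det C$. The largest eigenvalue decreases by at most this factor, which is (8b).

Finally, $W_+^HW_+=R_*(I+V^HV)R_*\succeq R_*^2$. Comparing ordered singular values and using (8a), we get

$$
\omega(W_+)\le\omega(R_*)+\tfrac12\log\det(I+V^HV)\le\omega(R_*)+\tfrac12(f_+-f).
$$

For $x\ge0$, the concavity of the logarithm gives

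$$
-x+(1-\alpha)(1-e^{-2x})\le\log\big((1-\alpha)e^x+\alpha e^{-x}\big)\le x-\alpha(1-e^{-2x}).
$$

The case $x<0$ follows by exchanging $\alpha$ and $1-\alpha$. Thus $\omega(R_*)\le\omega(W)-\gamma\Delta(W)$. ■

*Proof of Theorem 1:* The update of $W$ is unchanged if $C(k)$ is replaced by $\beta^{-k}C(k)$, which is nondecreasing in $k$. Let $f_k$ and $\mu_k$ be the values of $f$ and $\mu$ at $(\beta^{-k}C(k),W(k))$. Then $f_{k+1}-f_k$ is at least the gain of the $k$th NIC step, and $f_K-f_0\le p\Gamma_K$. Summing (8c) gives (2). ■

By Lemma 1, both $f_k$ and $f_k+\log\mu_k$ are nondecreasing. Their sum $\Phi_k=2f_k+\log\mu_k$ satisfies $\Phi_K-\Phi_0\le3p\Gamma_K$.

Fix an integer $\tau\ge1/\gamma$ and put $\eta=c_0\tau^{-10}$, where $c_0>0$ is a sufficiently small absolute constant. From now on, $O(\cdot)$ denotes a bound in Frobenius norm with an absolute constant that does not depend on $c_0$. Call the instant $m$ *calm* if

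$$
\Phi_{m+\tau+1}-\Phi_m+\sum_{k=m}^{m+\tau}\Delta(W(k))\le(\eta/\tau)^2.\tag{9}
$$

If $m$ is calm and $m\le k\le m+\tau$, then $R(k)-I=O(\eta^2/\tau^2)$, so $T(k)\succeq\alpha I/2$. By (8a), $\alpha|G(k)|^2=O(\eta^2/\tau^2)$. Since $Z-W=Q(R^{-1}-R)+Q_\perp GR^{-1}$, each step moves $W$ by $O(\eta/\tau)$. Consequently, for these $k$,

$$
G(k),\quad W(k+1)-Q(m),\quad Z(k)-Q(m),\quad R(k)-I\quad\text{are }O(\eta).\tag{10}
$$

Moreover, $f_k-f_m\le\eta^2$ and $\log(\mu_k/\mu_m)\le\eta^2$ for $m\le k\le m+\tau+1$.

*Lemma 2:* Suppose that $\kappa=\mu/\theta_p>1$ at $(C(m),W(m))$, and put $\nu=1-\alpha+\alpha\kappa$. There is a vector $y_*\ne0$, determined at time $m$, with $|y_*|^2\le2\|C(m)\|$ and the following property. For any fixed $y$ and any fixed $y(m+2),\dots,y(m+\tau+1)$, the real numbers $t$ for which $y(m+1)=y+ty_*$ makes $m$ calm form a set of measure at most $2\nu^{(1-\tau)/2}$.

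*Proof:* Put $\rho=\sqrt\nu$. We will often use $\alpha\kappa\le\nu\le\kappa$ and $1/\alpha\le\tau$. The proof has four steps.

*Step 1) Coordinates for a calm run.* The symbols $A,B,G,L,\mu,\theta_p$ refer to $(C(m),W(m))$, and we choose coordinates with $U=I$ at that time. The index $j=0,\dots,\tau$ stands for time $m+1+j$. After rescaling, the covariance at index $j$ is

$$
\hat C_j=C(m)+\sum_{i=0}^j\hat y_i\hat y_i^H,\qquad \hat y_i=\beta^{-(i+1)/2}y(m+1+i).
$$

By (10) and $W^HZ=I$, we can write

$$
L^HW=\begin{bmatrix}I\\ \xi_j\end{bmatrix}(I+r_j),\qquad
L^{-1}Z=\begin{bmatrix}I-\xi_j^Hz_j\\ z_j\end{bmatrix}(I+r_j)^{-H},
$$

where $\xi_j,r_j=O(\eta)$ for $j\le\tau$ and $z_j=O(\eta)$ for $j<\tau$. The recursion becomes

$$
\begin{bmatrix}I\\ \xi_{j+1}\end{bmatrix}(I+r_{j+1})
=(1-\alpha)\begin{bmatrix}I\\ \xi_j\end{bmatrix}(I+r_j)
+\alpha\begin{bmatrix}I+G^HG&G^H\\G&I\end{bmatrix}
\begin{bmatrix}I-\xi_j^Hz_j\\ z_j\end{bmatrix}(I+r_j)^{-H}.\tag{11}
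$$

This defines $(\xi_{j+1},r_{j+1})$ as a function of $(\xi_j,z_j,G,r_j)$. It involves only sums, products, adjoints and inverses of matrices near $I$. Its derivatives up to order three near the origin are therefore $O(1)$ in all dimensions. Its linear part is

$$
\big((1-\alpha)\xi+\alpha(z+G),\ \ (1-\alpha)r-\alpha r^H\big).
$$

Also, $\xi_{j+1}$ is odd in $(\xi_j,z_j,G)$, so each of its quadratic terms contains a factor $r_j$ or $r_j^H$.

To express $z_j$, write

$$
L^{-1}[\hat y_0,\dots,\hat y_\tau]=\begin{bmatrix}A^{1/2}E_1\\E_2\end{bmatrix},\qquad E=[0,\ E_1],\qquad Y=[B^{1/2},\ E_2],
$$

where the zero block has $n-p$ columns. Let $\Pi_j$ project onto the first $n-p+j+1$ coordinates. Then

$$
L^{-1}\hat C_jL^{-H}=\mathcal Y_j\mathcal Y_j^H,\qquad
\mathcal Y_j=\begin{bmatrix}A^{1/2}&A^{1/2}E\Pi_j\\0&Y\Pi_j\end{bmatrix}.
$$

Define $\mathcal K_j\xi=\Pi_jY^H\xi A^{-1/2}$, with adjoint $\mathcal K_j^*w=Y\Pi_jwA^{-1/2}$. Direct substitution gives

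$$
\mathcal Y_j^H\begin{bmatrix}I\\ \xi_j\end{bmatrix}=\begin{bmatrix}I\\ w_j\end{bmatrix}A^{1/2},\qquad
w_j=\Pi_jE^H+\mathcal K_j\xi_j,\qquad z_j=\mathcal K_j^*\psi(w_j),\tag{12}
$$

where $\psi(w)=w(I+w^Hw)^{-1}$. It follows that

$$
f_{m+1+j}-f_m=\log\det(I+w_j^Hw_j)-\log\det\big((I-G^H\xi_j)^H(I-G^H\xi_j)+\xi_j^H\xi_j\big).
$$

The last log-determinant is at most $O(\eta^2)$, by $\log\det X\le\operatorname{tr}(X-I)$. Hence $w_j=O(\eta)$ for all $j\le\tau$.

Next, apply (7) at index $\tau$ to the vector $L^{-H}[0;x]$ with $|x|=1$. Its squared length is $1+O(\eta^2)$. By (12), the minimum in (7) equals

$$
\min_{x'}\big(|x'|^2+|Y^Hx+w_\tau x'|^2\big)\ge\frac{|Y^Hx|^2}{1+\|w_\tau\|^2}.
$$

Since $\mu_{m+\tau+1}/\mu_m\le e^{\eta^2}$, we obtain $\|Y\|^2\le(1+O(\eta^2))\mu$.

Choose unit vectors with $Bu=\mu u$ and $Av=\theta_pv$. Let $\hat u$ be $u$ padded with $\tau+1$ zeros, and let $e$ be the $(n-p+1)$th coordinate vector of the same space. Put

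$$
\phi=uv^H,\qquad h=\hat uv^H,\qquad g=ev^H,\qquad J=e\hat u^H .
$$

Then $\mathcal K_j^*h=\sqrt\kappa\,\phi$. Together with the bound on $\|Y\|$, this gives

$$
\|\mathcal K_j\|^2\le(1+O(\eta^2))\kappa,\qquad \mathcal K_j\phi=\sqrt\kappa\,h+O(\eta\sqrt\kappa).\tag{13}
$$

*Step 2) Comparison of calm runs.* Take

$$
y_*=\sqrt\beta\,L\begin{bmatrix}\sqrt{\theta_p}\,v\\ \sqrt\mu\,u\end{bmatrix}.
$$

By (3), $|y_*|^2\le2\|C(m)\|$. If the lemma fails, some calm value of $t$ has calm values on both sides at distance at least $\rho^{1-\tau}$. Shift the middle value to $t=0$ and use its run as the reference. The other values are $t_-<0<t_+$, with $|t_\pm|\ge\rho^{1-\tau}$.

Let $t$ be either of them, and mark its run with a prime. The perturbation replaces $E^H$ by $E^H+tg$ and $Y^H$ by $(I+tJ)Y^H$. Note that $JE^H=0$, $J^2=0$ and $J\Pi_j=\Pi_jJ$. Define

$$
d_j=\xi_j'-\xi_j,\qquad \chi_j=r_j'-r_j,\qquad \zeta_j=z_j'-z_j,\qquad x_j=\mathcal K_jd_j .
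$$

Since $W(m+1)$ does not depend on $y(m+1)$, we have $d_0=0$ and $\chi_0=0$. By (12),

$$
w_j'=(I+tJ)(w_j+x_j)+tg,\qquad \zeta_j=\mathcal K_j^*b_j,\qquad b_j=(I+tJ^H)\psi(w_j')-\psi(w_j).
$$

The first identity at $j=0$ shows that $t=O(\eta)$. Thus $x_j,b_j=O(\eta)$ for all $j\le\tau$. Also, $b_j=\Pi_jb_j$.

The map $(w,t)\mapsto(I+tJ^H)\psi((I+tJ)w+tg)$ has $O(1)$ derivatives up to order three near the origin. Its Taylor polynomial of degree two is $w+tg+t(J+J^H)w+t^2h$. Expand this map and (11) about the reference run. With $D_j=|d_j|+|\zeta_j|+|\chi_j|$, we obtain

$$b_j=x_j+tg+\ell_j(x_j,t)+t(J+J^H)x_j+t^2h+O\big(\eta(|x_j|+|t|)^2\big),\tag{14a}$$

$$d_{j+1}=(1-\alpha)d_j+\alpha\zeta_j+\ell_j'(d_j,\zeta_j,\chi_j)+O\big(\eta D_j^2+|\chi_j|D_j\big),\tag{14b}$$

$$\chi_{j+1}=(1-\alpha)\chi_j-\alpha\chi_j^H+\ell_j''(d_j,\zeta_j,\chi_j)+O(D_j^2).\tag{14c}$$

Here (14a) holds for $j\le\tau$, and the other two hold for $j<\tau$. The maps $\ell_j,\ell_j',\ell_j''$ are real-linear, have norm $O(\eta)$, and depend only on the reference run.

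*Step 3) An energy inequality.* Introduce the scaled variables

$$
(\tilde b_j,\tilde x_j)=\rho^{-j}(b_j,x_j),\qquad
(\tilde d_j,\tilde\chi_j)=\rho^{1/2-j}(d_j,\chi_j),\qquad
\tilde\zeta_j=\rho^{-1/2-j}\zeta_j .
$$

Let $N$ be the largest of $|t|$ and all their norms, where $\tilde\zeta_j$ is taken for $j<\tau$. Then $D_j\le3\rho^{j+1/2}N$. Since all unscaled differences are $O(\eta)$, (14) yields

$$
\begin{aligned}
\tilde b_j&=\tilde x_j+\rho^{-j}tg+O(\eta N),\\
\alpha\tilde\zeta_j&=\tilde d_{j+1}-a\tilde d_j+O(\eta N),\\
\tilde\chi_j&=O(\eta\tau N),
\end{aligned}\tag{15}
$$

where $a=(1-\alpha)/\rho\in(0,1)$.

Because $b_j=\Pi_jb_j$ and $\Pi_j\mathcal K_{j+1}=\mathcal K_j$, we have $\langle b_j,x_i\rangle=\langle\zeta_j,d_i\rangle$ for $i=j$ and $i=j+1$. Therefore

$$
\langle\tilde b_j,\tilde x_{j+1}-\tilde x_j\rangle=\langle\tilde\zeta_j,\tilde d_{j+1}-\tilde d_j\rangle .
$$

Substitute (15) into this identity and sum over $j<\tau$, using

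$$
\begin{aligned}
2\langle X,X'-X\rangle&=|X'|^2-|X|^2-|X'-X|^2,\\
2\langle X'-aX,X'-X\rangle&=(1+a)|X'-X|^2+(1-a)(|X'|^2-|X|^2).
\end{aligned}
$$

The terminal term $|\tilde b_\tau|^2$ is $O(\eta^2t^2)$, since $|t|\ge\rho^{-\tau}$. The result is

$$
\begin{aligned}
\mathcal E&:=|b_0|^2+\sum_{j<\tau}\big(|\tilde b_{j+1}-\tilde b_j|^2+|\tilde d_{j+1}-\tilde d_j|^2\big)\\
&\le2t(1-\rho^{-1})\sum_{j<\tau}\nu^{-j}\langle b_j,g\rangle+O(\eta\tau^2N^2).
\end{aligned}\tag{16}
$$

By (14a), $\mathcal E\ge|b_0|^2\ge(1-O(\eta))t^2$. The Cauchy–Schwarz inequality bounds $|\tilde b_j|^2$ and $|\tilde d_j|^2$ by $(\tau+1)\mathcal E$. With (15), this gives $N^2=O(\tau^3\mathcal E)$.

The first term on the right of (16) is at most $2|t|N$. Hence $N^2=O(\tau^3|t|N+\eta\tau^5N^2)$, and so

$$
N=O(\tau^3|t|).\tag{17}
$$

The error in (16) is now $O(\eta\tau^8t^2)$. Dividing (16) by $t^2$, we conclude that

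$$
\frac1t\sum_{j<\tau}\nu^{-j}\langle b_j,g\rangle\ge\frac14.\tag{18}
$$

*Step 4) The second difference grows.* For a quantity $X$ with values $X^\pm$ at $t_\pm$, put

$$
[X]=\sum_\pm\frac{|t_\pm|}{t_+-t_-}\,\frac{X^\pm}{t_\pm^2}.
$$

This is a convex combination of the $X^\pm/t_\pm^2$, and it satisfies $[t]=0$ and $[t^2]=1$. By (14a) and (17),

$$
[b_j]=[x_j]+F_j+\ell_j([x_j],0)+O(\eta\tau^6\nu^j),\qquad F_j=h+(J+J^H)[tx_j],\tag{19}
$$

where $F_j=O(\tau^3\rho^j)$. Since $(J+J^H)h=g$, we have

$$
\langle h,F_j\rangle=\big[t\langle g,x_j+tg\rangle\big]=\big[t\langle g,b_j\rangle\big]+O(\eta\tau^3\rho^j).
$$

Thus (18) implies

$$
\sum_{j<\tau}\nu^{-j}\langle h,F_j\rangle\ge\frac15.\tag{20}
$$

Let $M=\tau^6+\max_{j\le\tau}\nu^{1/2-j}(|[d_j]|+|[\chi_j]|)$. By (13), $\|\mathcal K_j\|=O(\sqrt{\tau\nu})$ and $\alpha\|\mathcal K_j\|=O(\sqrt\nu)$. Hence $[x_j]$ and $[b_j]$ are $O(\sqrt\tau M\nu^j)$, and $[\zeta_j]=O(\tau M\nu^{j+1/2})$.

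By (15) and (17), the remainders in (14b) and (14c), divided by $t^2$, are $O(\eta\tau^7\nu^{j+1/2})$ and $O(\tau^6\nu^{j+1/2})$, respectively. With $\mathcal A_j=(1-\alpha)I+\alpha\mathcal K_j^*\mathcal K_j$, we get

$$
[d_{j+1}]=\mathcal A_j[d_j]+\alpha\mathcal K_j^*F_j+O(\eta\tau M\nu^{j+1/2}),\tag{21}
$$

$$
|[\chi_{j+1}]|\le|[\chi_j]|+O\big((\tau^6+\eta\tau M)\nu^{j+1/2}\big).
$$

Since $\|\mathcal A_j\|\le(1+O(\eta^2))\nu$, summation gives $M=O(\tau^7+\eta\tau^2M)$. Therefore $M=O(\tau^7)$.

By (13), the self-adjoint operator $\mathcal A_j$ satisfies $\mathcal A_j\phi=\nu\phi+O(\eta\nu)$. Taking the inner product of (21) with $\phi$ gives

$$
\langle\phi,[d_{j+1}]\rangle=\nu\langle\phi,[d_j]\rangle+\alpha\sqrt\kappa\,\langle h,F_j\rangle+O(\eta\tau^8\nu^{j+1/2}).
$$

Sum this recursion and use (20). For small $c_0$,

$$
\nu^{1-\tau}\langle\phi,[d_\tau]\rangle\ge\frac{\alpha\sqrt\kappa}{5}-O(\eta\tau^9\sqrt\nu)\ge\frac{\sqrt\nu}{6\tau}.
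$$

On the other hand, $d_\tau^\pm=O(\eta)$ and $t_\pm^2\ge\nu^{1-\tau}$, so the left side is $O(\eta)$. This contradiction proves the lemma. ■

*Proof of Theorem 2:* Note that $\Lambda\ge\log6$. Take $\tau=\lceil20\Lambda/(\gamma\varepsilon)\rceil$, and consider the instants $m\le K-\tau-1$.

Suppose first that $m$ is calm and $\kappa<1+\varepsilon/2$. By (10), $\|W(m)^HW(m)-I\|$ and $\|G(m)\|$ are at most $\varepsilon/8$. By (3), for $i\le p$,

$$
\lambda_i\le\|L\|^2\max(\theta_i,\mu)\le(1+\varepsilon/8)^2(1+\varepsilon/2)\,\theta_i\le\frac{\theta_i}{1-\varepsilon}.
$$

Thus $W(m)$ is $\varepsilon$-accurate.

Suppose next that $\kappa\ge1+\varepsilon/2$ at time $m$. Condition on all the noise except the real component of $\mathbf n(m+1)$ along $y_*/|y_*|$. This component has density at most $1/(\sigma\sqrt\pi)$. By Lemma 2, the conditional probability that $m$ is calm is at most

$$
2\sigma^{-1}\|C(m)\|^{1/2}(1+\alpha\varepsilon/2)^{(1-\tau)/2}.
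$$

Since $\mathbb E\|C(m)\|\le P$, the probability that some such $m$ is calm is at most

$$
2K\sigma^{-1}\sqrt P\,e^{-(\tau-1)\alpha\varepsilon/8}\le\delta/2 .
$$

It remains to count the instants that are not calm. Sum the left side of (9) over $m$. By Theorem 1 and $\Phi_K-\Phi_0\le3p\Gamma_K$, the total is $O(\tau^2(\omega(W(0))+p\Gamma_K))$. Each instant that is not calm contributes more than $c_0^2\tau^{-22}$. Their number is therefore at most an absolute constant times $\tau^{24}(\omega(W(0))+p\Gamma_K)$.

By Markov's inequality, $\|C(K)\|\le2P/\delta$ with probability at least $1-\delta/2$. In that event, $\Gamma_K\le2\Lambda+K\log(1/\beta)$. Adding the last $\tau+1$ instants gives (6). ■

*Proof of the Corollary:* The hypothesis implies $\sum_k|s(k)|^2/k^2<\infty$. By the strong law of large numbers, $C(k)/k\to C_\infty=C_s+\sigma^2I$ almost surely.

Here $P$ grows linearly in $K$, so (6) is $o(K)$ for fixed $\varepsilon$ and $\delta$. Since $\delta$ is arbitrary, there are almost surely infinitely many $\varepsilon$-accurate instants for every $\varepsilon$. Let $\mathcal M$ be the compact set of orthonormal bases of the principal subspace of $C_\infty$. By (4), $\liminf_k\operatorname{dist}(W(k),\mathcal M)=0$.

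The NIC map of $C_\infty$ fixes every $W_*\in\mathcal M$. With $U_2,\Sigma_2,\lambda_i$ now referring to $C_\infty$, a normal vector to $\mathcal M$ at $W_*$ has the form $W_*X_1+U_2X_2$ with $X_1$ Hermitian. The derivative of the map acts on it by

$$
(X_1,X_2)\mapsto\Big((1-2\alpha)X_1,\ \ (1-\alpha)X_2+\alpha\Sigma_2X_2(W_*^HC_\infty W_*)^{-1}\Big).
$$

Its norm is at most $\max(|1-2\alpha|,\,1-\alpha+\alpha\lambda_{p+1}/\lambda_p)<1$. Near $\mathcal M$, the NIC maps of $C(k)$ converge uniformly to that of $C_\infty$. Hence, for some $q<1$,

$$
\operatorname{dist}(W(k+1),\mathcal M)\le q\operatorname{dist}(W(k),\mathcal M)+o(1)
$$

whenever $W(k)$ lies in a fixed small neighborhood of $\mathcal M$. The iterates enter this neighborhood at arbitrarily late times, so they eventually remain there and the distance tends to zero. ■

## IV. Conclusions

The NIC algorithm with a fixed leakage factor can be analyzed globally while its covariance matrix changes. Its accumulated orthonormality error obeys (2) on every data sequence. For a deterministic signal in white Gaussian noise, it tracks the sample principal subspace from every full-rank start, apart from the instants counted in (6).

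These results concern the exact recursion (1), and they do not cover the linear-complexity version based on projection approximation. They also make no claim about the subspace part of the conjecture in [5] for a constant, noise-free covariance. The exponent in (6) has not been optimized, and the bound is too large to serve as a numerical design rule.
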